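\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{thrm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\rd}{\mathrm d}
\newcommand{\rE}{\mathrm E}

\title{Tempering L\'evy Processes by Deleting Finitely Many Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a L\'evy measure $L$ be tempered by a function $0\le g\le1$. When $\int(1-g)\,\rd L<\infty$, the tempered process is known to arise from the original one by deleting finitely many jumps in each bounded time interval. We show that, if the deletions may be dependent, this is possible exactly when $\int(1-g)^2\,\rd L<\infty$. Under this condition, we give a deletion rule that never looks ahead, and a lower bound showing that no coupling improves on it by more than an absolute factor, for any increasing concave cost of the number of altered jumps. We also find the longest time for which the two processes can agree without looking ahead. Its mean is the reciprocal of their relative entropy rate. For $p$-tempered $\alpha$-stable processes with a finite Rosi\'nski measure, the range of the decomposition grows from $\alpha<p$ to $\alpha<2p$, and no further.
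\end{abstract}

\section{Introduction}

To temper a L\'evy process $X$ is to multiply its L\'evy measure $L$ by a function $g$ with values in $[0,1]$. The best known examples are the tempered stable processes, see \cite{Ros07} and \cite{Gra16}. Extending a result of \cite{Ryz02}, Theorem 1 of \cite{Gra19} relates $X$ to the tempered process $\tilde X$ path by path. If $\eta=\int(1-g)\,\rd L$ is finite, then $X=\tilde X+V$, where $V$ is an independent compound Poisson process with rate $\eta$. Thus $\tilde X$ is $X$ with finitely many jumps deleted in each bounded interval, and the two paths agree up to a time with mean $1/\eta$. The assumption is restrictive. For $p$-tempered $\alpha$-stable processes it forces $\alpha<p$, and so it excludes classical tempered stable processes with infinite variation.

At first sight, nothing more can be done. However we choose the jumps to delete, their expected number per unit of time must be $\eta$. But a random variable with an infinite mean can be finite. Our aim is to find out how far the decomposition extends once the deletions are allowed to be dependent. We obtain three results.

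First, deleting finitely many jumps is enough if and only if $\int(1-g)^2\,\rd L<\infty$. In this case there is an explicit rule, which decides the fate of each jump at the moment when it occurs. Second, under the same condition, we bound from below the number of jumps that any coupling must alter. Our rule matches the bound up to an absolute constant, for all time horizons and all increasing concave costs at once. This gives an exact criterion for each moment of order at most one. Third, again under this condition, we determine the stochastically largest time of first disagreement among couplings that do not look ahead. Its mean is $1/D$, where $D=\int(g\log g+1-g)\,\rd L$. This exceeds $1/\eta$ unless $g$ is an indicator function. All three results concern the decomposition. We do not claim a new finite-time sampler for $\tilde X_t$; for recent progress on that problem see \cite{Gra26}.

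Our condition is equivalent to $\int(1-\sqrt g)^2\,\rd L<\infty$, which is familiar from the theory of absolute continuity, see Theorem 33.1 in \cite{Sato99} and, for tempered stable processes, \cite{Ros07}. Its necessity is therefore essentially classical. Absolute continuity can also be combined with the maximal agreement couplings studied by \cite{Vol16}, \cite{EKRR19}, and \cite{HJ23} to make two paths agree for a positive time. Those couplings may look ahead, and their optimality says nothing about the paths after they separate. At the other extreme are the Markovian and immersion couplings of L\'evy processes, as in \cite{KL25} and \cite{LO26}. In that class the mean $1/\eta$ cannot be improved, see Remark \ref{rem: immersion}.

The key lemma behind our rule is in the spirit of the output theorem of \cite{Bur56}, and of the theorem of \cite{Ber92}, in which the jumps of a spectrally positive process across its maximum are removed. Carrying one random number through many accept-reject decisions is an idea from Markov chain Monte Carlo, see \cite{Cre83} and \cite{Neal20}. Dependent thinnings of homogeneous Poisson processes were constructed, for a different purpose, by \cite{Ball05} and \cite{HLS11}.

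We proceed as follows. Section \ref{sec: setup} defines the couplings that we consider. Section \ref{sec: alg} gives the deletion rule for a finite part of the L\'evy measure. In Section \ref{sec: main}, we extend it to the whole measure and prove the matching lower bound. Section \ref{sec: time} treats the time of first disagreement, and Section \ref{sec: pts} specializes the results to $p$-tempered $\alpha$-stable processes.

We use the following notation. The maximum and the minimum of $a$ and $b$ are $a\vee b$ and $a\wedge b$, the uniform distribution on $(0,1)$ is $U(0,1)$, and $0\log0=0$. The jump of a process $X$ at time $t$ is $\Delta X_t$. An integral without a domain is over $\mathbb R^d$.

\section{Tempered L\'evy Processes and Couplings}\label{sec: setup}

Let $X$ be a L\'evy process on $\mathbb R^d$ with Gaussian part $A$, L\'evy measure $L$, and shift $b$, relative to the truncation function $1_{[|x|\le1]}$. Its jumps form a Poisson process $\Pi=\{(t,\Delta X_t):\Delta X_t\ne0\}$ with intensity $\rd t\,L(\rd x)$. By the L\'evy--It\^o decomposition \citep[Theorem 19.2]{Sato99},
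\begin{equation}\label{eq: LI}
X_t=bt+G_t+\lim_{\epsilon\downarrow0}\Bigg(\sum_{(s,x)\in\Pi,\ s\le t,\ |x|>\epsilon}x-t\int_{\epsilon<|x|\le1}x\,L(\rd x)\Bigg),
\end{equation}
where $G$ is a Brownian motion with covariance $A$, independent of $\Pi$, and the convergence is almost surely uniform on bounded intervals.

Fix a Borel function $g:\mathbb R^d\to[0,1]$, and set $u=1-g$, $\tilde L(\rd x)=g(x)L(\rd x)$, and
$$
\eta=\int u\,\rd L,\qquad H=\int u^2\,\rd L,\qquad D=\int(g\log g+1-g)\,\rd L.
$$
To avoid trivialities, we always take $H>0$. Since $g\log g+1-g=\sum_{k\ge2}u^k/(k(k-1))$, we have $H/2\le D\le H\le\eta$. The first assumption below is that of \cite{Gra19}, and the second is the weaker one used here.
\begin{itemize}
\item[\textbf{A2.}] $\eta<\infty$.
\item[\textbf{A2$'$.}] $H<\infty$.
\end{itemize}
The tempered process $\tilde X$ has Gaussian part $A$, L\'evy measure $\tilde L$, and shift
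$$
\tilde b=b-\int_{|x|\le1}x\,u(x)\,L(\rd x).
$$
Under A2$'$, this integral converges by the Cauchy--Schwarz inequality. When A2$'$ fails, we allow $\tilde b$ to be arbitrary. We write $\tilde\Pi$ for the Poisson process of jumps of $\tilde X$.

A \emph{coupling} is any construction of $X$ and $\tilde X$ on one probability space. We measure its quality by
$$
N_t=\#\{s\le t:\Delta X_s\ne\Delta\tilde X_s\}\quad\mbox{and}\quad T=\inf\{t:X_t\ne\tilde X_t\}.
$$
A coupling is \emph{causal} if both processes are adapted to a filtration $\{\mathcal G_t\}$ such that $\{X_{t+s}-X_t:s\ge0\}$ is independent of $\mathcal G_t$ for every $t$. In words, $\tilde X$ is produced with no knowledge of the future of $X$. A coupling is a \emph{thinning} if $\tilde\Pi\subset\Pi$ and both processes have the same Brownian component. A thinning is \emph{finite} if, almost surely, $N_t<\infty$ for all $t$. Comparing the numbers of jumps with $|x|>\epsilon$, and letting $\epsilon\downarrow0$, shows that
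\begin{equation}\label{eq: mean}
\rE N_t\ge t\eta\ \mbox{ for every coupling, with equality for thinnings.}
\end{equation}

Assume A2$'$. To construct a thinning, it is enough to find a Poisson process $\tilde\Pi\subset\Pi$, independent of $G$, with intensity $\rd t\,\tilde L(\rd x)$. We then define $\tilde X$ by \eqref{eq: LI} with $\tilde b$, $\tilde\Pi$, and $\tilde L$ in place of $b$, $\Pi$, and $L$. When we subtract the two formulas, the deterministic terms cancel in the limit, and
$$
X_t-\tilde X_t=\lim_{\epsilon\downarrow0}\sum_{(s,x)\in\Pi\setminus\tilde\Pi,\ s\le t,\ |x|>\epsilon}x.
$$
Hence $T$ is the infimum of the times of the deleted jumps. For a finite thinning, $T>0$ and $X=\tilde X+V$, where $V$ is the step process formed by the deleted jumps. The coupling of \cite{Gra19} is a causal finite thinning in which $T$ is exponential with rate $\eta$.

\begin{remark}\label{rem: immersion}
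Suppose that, in a causal coupling, the future increments of $\tilde X$ are also independent of $\mathcal G_t$. Up to and including time $T\wedge t$, the numbers of jumps of $X$ and $\tilde X$ with $|x|>\epsilon$ differ by at most one. Optional stopping, in the right-continuous augmentation of the filtration, gives $\rE[T\wedge t]\int_{|x|>\epsilon}u\,\rd L\le1$. Thus $\rE T\le1/\eta$, and $T=0$ almost surely when A2 fails. To do better, we must let the filtration carry information about the future of $\tilde X$.
\end{remark}

\section{Thinning With One Uniform Random Variable}\label{sec: alg}

Fix a Borel set $B$ with $L(B)<\infty$, and put $\eta_B=\int_Bu\,\rd L$ and $H_B=\int_Bu^2\,\rd L$. List the points of $\Pi$ in $(0,\infty)\times B$ as $(s_1,x_1),(s_2,x_2),\dots$ in order of time, and let $s_0=0$. Independent thinning keeps the $i$th point when a fresh uniform random variable is at most $g(x_i)$. The next algorithm applies the same test, but it never draws a second uniform.\\

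\noindent\textbf{Algorithm 1.}\\
\textbf{Step 1.} Draw $U_0\sim U(0,1)$, independent of $X$, and set $i=1$.\\
\textbf{Step 2.} For $s_{i-1}\le t<s_i$, set $U_t=U_{s_{i-1}}e^{-\eta_B(t-s_{i-1})}$.\\
\textbf{Step 3.} If $U_{s_i-}\le g(x_i)$, keep $(s_i,x_i)$ and set $U_{s_i}=U_{s_i-}/g(x_i)$. Otherwise, delete $(s_i,x_i)$ and set $U_{s_i}=1$. Increase $i$ by one and return to Step 2.\\

Note that $0<U_t\le1$. After a deletion $U_t$ equals $1$, so further deletions are likely, and they come in bursts. Let $N^B_t$ be the number of deletions by time $t$, let $T_B$ be the time of the first one, and set
$$
\Lambda^B_t=e^{\eta_Bt}\prod_{i:\,s_i\le t}g(x_i).
$$
This martingale is the density of the law of the Poisson process on $(0,t]\times B$ with intensity $\rd s\,\tilde L(\rd x)$ with respect to that with intensity $\rd s\,L(\rd x)$.

\begin{lemma}\label{lem: block}
1. The points kept by Algorithm 1 form a Poisson process on $(0,\infty)\times B$ with intensity $\rd t\,\tilde L(\rd x)$, and $U_t\sim U(0,1)$ for every $t\ge0$.\\
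2. We have $P(T_B>t)=\rE\left[\inf_{s\le t}\Lambda^B_s\right]$.\\
3. We have $\rE N^B_t=t\eta_B$ and $P(T_B\le t)\le3\sqrt{tH_B}$.
\end{lemma}

\begin{proof}
Fix a Borel function $f\ge0$ on $B$, and write
$$
\ell=L(B),\qquad a=\int_Be^{-f}g\,\rd L,\qquad\kappa=\int_B(1-e^{-f})g\,\rd L=\ell-\eta_B-a.
$$
Let $Z_t$ be the sum of $f(x_i)$ over the points kept by time $t$. Define a finite measure $m_t$ on $(0,1]$ by $m_t(\varphi)=\rE[e^{-Z_t}\varphi(U_t)]$, for bounded Borel $\varphi$. Set $S_r\varphi(v)=\varphi(ve^{-\eta_Br})$ and
$$
J\varphi(v)=\int_B\left(1_{[v\le g(x)]}e^{-f(x)}\varphi\big(v/g(x)\big)+1_{[v>g(x)]}\varphi(1)\right)L(\rd x).
$$
Let $\nu$ denote the $U(0,1)$ law. Splitting according to the time $t-r$ of the last point of $\Pi$ in $(0,t]\times B$, if there is one, gives
\begin{equation}\label{eq: renewal}
m_t(\varphi)=e^{-\ell t}\nu(S_t\varphi)+\int_0^te^{-\ell r}m_{t-r}(JS_r\varphi)\,\rd r.
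\end{equation}
Since $\|JS_r\varphi\|_\infty\le\ell\|\varphi\|_\infty$, Gronwall's inequality shows that \eqref{eq: renewal} has at most one solution that is bounded in total variation.

We claim that $e^{-\kappa t}\nu$ is a solution. A change of variables gives
$$
\nu(J\varphi)=a\,\nu(\varphi)+\eta_B\,\varphi(1).
$$
Finite measures on $(0,1]$ are determined by their moments, so it suffices to test the claim on $\varphi(v)=v^j$ for $j=0,1,\dots$. Then $S_r\varphi=e^{-j\eta_Br}\varphi$. With $c=\ell-\kappa+j\eta_B=a+(j+1)\eta_B$, the right side of \eqref{eq: renewal} becomes
$$
e^{-\kappa t}\left(\frac{e^{-ct}}{j+1}+\int_0^te^{-cr}\left(\frac a{j+1}+\eta_B\right)\rd r\right)=\frac{e^{-\kappa t}}{j+1},
$$
which proves the claim. Hence $m_t=e^{-\kappa t}\nu$ for every $f$. This says that the sizes of the jumps kept by time $t$ form a Poisson process on $B$ with intensity $t\tilde L$, and that $U_t$ is uniform and independent of them.

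After time $t$, the algorithm uses only $U_t$ and the later points of $\Pi$, which are independent of the past. Fix $0=t_0<t_1<\dots<t_k$. By induction on $k$, the sizes of the jumps kept in the intervals $(t_{j-1},t_j]$ form independent Poisson processes with intensities $(t_j-t_{j-1})\tilde L$, and $U_{t_k}$ is uniform and independent of all of them. This gives the first part.

Until the first deletion, $U_t=U_0/\Lambda^B_t$. If the first $i-1$ points were kept, then the $i$th is kept exactly when $U_0\le\Lambda^B_{s_i}$. As $\Lambda^B$ starts at $1$ and does not decrease between the times $s_i$, we have $T_B>t$ exactly when $U_0\le\inf_{s\le t}\Lambda^B_s$. This gives the second part.

The formula for $\rE N^B_t$ follows from the first part. For the last bound we may assume that $tH_B\le1$. Since $\rE[(\Lambda^B_t)^2]=e^{tH_B}$, the second part and Doob's inequality give
$$
P(T_B\le t)=\rE\Big[\sup_{s\le t}\left(1-\Lambda^B_s\right)\Big]\le2\sqrt{e^{tH_B}-1}\le3\sqrt{tH_B}.\qedhere
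$$
\end{proof}

Under independent thinning, the chance of a deletion by time $t$ is $1-e^{-t\eta_B}$. When $B$ carries many jumps and $g$ is close to $1$ on $B$, the bound in the third part is much smaller.

\begin{remark}
If $g>0$, $\eta_B>0$, and $X$ is given for all $t\in\mathbb R$, then no extra randomness is needed. Extend $\log\Lambda^B$ to a two-sided L\'evy process and take $U_0=\inf_{s\le0}\Lambda^B_s$. By time reversal, $1/U_0$ has the law of $\sup_{t\ge0}\Lambda^B_t$. This martingale has no upward jumps and tends to $0$, so $U_0$ is uniform by Doob's maximal identity. Now $U_t=\inf_{s\le t}\Lambda^B_s/\Lambda^B_t$, and the rule reads: delete the jumps at which the likelihood ratio sets a record low. It is deterministic and it commutes with time shifts.
\end{remark}

\section{Main Results}\label{sec: main}

For $\delta\ge0$, $t>0$, and real $n>0$, define
$$
\eta(\delta)=\int_{u>\delta}u\,\rd L,\qquad H(\delta)=\int_{u\le\delta}u^2\,\rd L,
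$$
$$
\Psi(t,n)=\inf_{\delta\ge0}\left\{t\eta(\delta)+n\sqrt{tH(\delta)}\right\}.
$$
Under A2$'$, we have $\eta(\delta)\le H/\delta$ for $\delta>0$, and $H(\delta)\to0$ as $\delta\downarrow0$.

\begin{thrm}\label{thrm: main}
1. If A2$\,'$ holds, then there is a causal finite thinning such that
$$
\rE[N_t\wedge n]\le12\big(n\wedge\Psi(t,n)\big)\quad\mbox{for all }t>0,\ n\ge1.
$$
2. If A2$\,'$ holds, then every coupling, causal or not, satisfies
$$
\rE[N_t\wedge n]\ge\tfrac1{10}\big(n\wedge\Psi(t,n)\big)\quad\mbox{for all }t>0,\ n\ge1.
$$
3. If A2$\,'$ fails, then in every coupling $N_t=\infty$ almost surely, for all $t>0$.
\end{thrm}

\begin{proof}
For the first part, we split the jumps into blocks on which $H(u(x))$ is roughly constant. A similar grouping is standard in real interpolation theory. Let
$$
B_k=\left\{x:4^{-k-1}H<H(u(x))\le4^{-k}H\right\},\qquad k=0,1,\dots.
$$
The function $H(\cdot)$ is the distribution function of $u$ under the finite measure $u^2\,\rd L$. Hence, for $c\ge0$, this measure gives mass at most $c$ to $\{x:H(u(x))\le c\}$. It follows that $H_{B_k}\le4^{-k}H$, and that $g=1$ almost everywhere outside $\bigcup_kB_k$. Since $H(\delta)\to0$ as $\delta\downarrow0$, the function $u$ is bounded away from zero on $B_k$. Thus $L(B_k)<\infty$.

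Run Algorithm 1 on each $B_k$, with independent initial uniforms, and keep all jumps outside $\bigcup_kB_k$. The blocks are disjoint, so the runs are independent. By Lemma \ref{lem: block}, the kept points form a Poisson process with intensity $\rd t\,\tilde L(\rd x)$. We obtain a thinning, which is causal for the completed filtration generated by $X$ and the initial uniforms.

Fix $\delta\ge0$. The blocks contained in $\{u>\delta\}$ satisfy $\sum\eta_{B_k}\le\eta(\delta)$. Every other block contains a point with $u(x)\le\delta$, so that $2^{-k}\sqrt H<2\sqrt{H(\delta)}$. Summing a geometric series shows that these blocks satisfy $\sum\sqrt{H_{B_k}}\le4\sqrt{H(\delta)}$. We bound $\rE[N^{B_k}_t\wedge n]$ by $t\eta_{B_k}$ for blocks of the first kind, and by $3n\sqrt{tH_{B_k}}$ for those of the second. This gives
$$
\rE[N_t\wedge n]\le\sum_k\rE[N^{B_k}_t\wedge n]\le t\eta(\delta)+12n\sqrt{tH(\delta)},
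$$
and the stated bound follows. Dividing by $n$ and letting $n\to\infty$, we get $P(N_t=\infty)\le12\sqrt{tH(\delta)}$ for every $\delta>0$. Letting $\delta\downarrow0$ shows that the thinning is finite.

For the second part, fix $t$ and $n$. Call a Borel function $w:\mathbb R^d\to[0,1]$ admissible if $t\int w^2\,\rd L\le n^2$, and set $M(w)=t\int uw\,\rd L$. We first show that, for admissible $w$,
\begin{equation}\label{eq: test}
\rE[N_t\wedge n]\ge\tfrac15\big(n\wedge M(w)\big).
\end{equation}
By monotone convergence we may assume that $w$ vanishes near the origin, and after multiplying $w$ by a constant in $(0,1]$ we may assume that $M(w)\le n$. Let $v=w/n$, and let $S$ and $\tilde S$ be the sums of $v(\Delta X_s)$ and $v(\Delta\tilde X_s)$ over $s\le t$. Then $|S-\tilde S|\le N_t/n$, so
$$
\frac2n\,\rE[N_t\wedge n]\ge\left|\rE e^{iS}-\rE e^{i\tilde S}\right|=\left|\rE e^{i\tilde S}\right|\,|e^z-1|,\qquad z=t\int(e^{iv}-1)u\,\rd L.
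$$
Admissibility gives $|\rE e^{i\tilde S}|=\exp\{-t\int(1-\cos v)g\,\rd L\}\ge e^{-1/2}$. Recall that $y\sin1\le\sin y\le y$ for $y\in[0,1]$. Since $0\le v\le1$, we have $(\sin1)M(w)/n\le\operatorname{Im}z\le1$, and therefore
$$
|e^z-1|=\left|e^{\operatorname{Re}z}-e^{-i\operatorname{Im}z}\right|\ge\sin(\operatorname{Im}z)\ge(\sin1)^2M(w)/n.
$$
As $\frac12e^{-1/2}(\sin1)^2>\frac15$, this proves \eqref{eq: test}.

It remains to find an admissible $w$ with
\begin{equation}\label{eq: dual}
\Psi(t,n)\le2M(w).
\end{equation}
If $tL(u>0)\le n^2$, take $w=1_{[u>0]}$. Then $M(w)=t\eta(0)\ge\Psi(t,n)$. Otherwise, consider $w=(u/\delta)\wedge1$. As a function of $\delta>0$, the quantity $t\int w^2\,\rd L$ is finite and continuous. It tends to $0$ as $\delta\to\infty$ and to $tL(u>0)>n^2$ as $\delta\downarrow0$. Choose $\delta$ so that it equals $n^2$. Then
$$
M(w)=t\eta(\delta)+tH(\delta)/\delta,
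$$
and $n^2\le M(w)/\delta$ because $w^2\le uw/\delta$. Hence $n^2tH(\delta)\le M(w)^2$. Together with $t\eta(\delta)\le M(w)$, this gives \eqref{eq: dual}.

For the third part, let $v(x)=u(x)1_{[|x|>\epsilon]}$, define $S$ and $\tilde S$ from $v$ as before, and put $M_\epsilon=t\int v^2\,\rd L$. Then $\rE[S-\tilde S]=M_\epsilon$, and $S$ and $\tilde S$ each have variance at most $M_\epsilon$. Since $N_t\ge S-\tilde S$, Chebyshev's inequality gives $P(N_t\le M_\epsilon/2)\le16/M_\epsilon$. Finally, $M_\epsilon\to tH=\infty$ as $\epsilon\downarrow0$.
\end{proof}

The thinning in the first part does not depend on $t$ or $n$. This makes it nearly optimal for many criteria at once.

\begin{cor}\label{cor: moments}
Fix $t>0$. When A2$\,'$ holds, let $N^*_t$ be the number of jumps deleted by the thinning in Theorem \ref{thrm: main}.\\
1. Assume A2$\,'$. If $\varphi$ is nondecreasing and concave on $[0,\infty)$ with $\varphi(0)=0$, then every coupling satisfies $\rE\varphi(N^*_t)\le120\,\rE\varphi(N_t)$.\\
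2. Let $0<\gamma\le1$. There is a coupling with $\rE N_t^\gamma<\infty$ if and only if
\begin{equation}\label{eq: Lorentz}
\int_0^1\big(L(u>\delta)\big)^{(1+\gamma)/2}\,\rd\delta<\infty.
\end{equation}
In this case A2$\,'$ holds and $\rE[(N_t^*)^\gamma]<\infty$.
\end{cor}

\begin{proof}
On the nonnegative integers, $\varphi(k)=c_\infty k+\sum_{n\ge1}c_n(k\wedge n)$, where $c_n=2\varphi(n)-\varphi(n-1)-\varphi(n+1)\ge0$ and $c_\infty=\lim_n(\varphi(n+1)-\varphi(n))\ge0$. We define $\varphi(\infty)$ as a limit. The first part now follows from Theorem \ref{thrm: main} and monotone convergence.

For $\gamma=1$, the integral in \eqref{eq: Lorentz} is $\eta$, and the second part follows from \eqref{eq: mean}. Let $\gamma<1$ and $r=2/(1+\gamma)$. Condition \eqref{eq: Lorentz} says that $u$ belongs to the Lorentz space $\mathcal L^{r,1}$, which is contained in $\mathcal L^r$. As $r<2$ and $u\le1$, it implies A2$'$. By Theorem \ref{thrm: main}, so does the existence of a coupling with $\rE N_t^\gamma<\infty$. We may thus assume A2$'$. Let
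$$
K(n)=\inf\left\{\|u_1\|_1+n\|u_2\|_2:u=u_1+u_2\right\},
$$
where the norms are taken with respect to $tL$. Clearly $K(n)\le\Psi(t,n)\le n\sqrt{tH}$. H\"older's inequality gives $M(w)\le K(n)$ for admissible $w$, so $\Psi(t,n)\le2K(n)$ for $n\ge1$ by \eqref{eq: dual}. Hence $n\wedge\Psi(t,n)$ and $K(n)$ are comparable for $n\ge1$. Now use the identity
$$
N^\gamma=\gamma(1-\gamma)\int_0^\infty(N\wedge n)n^{\gamma-2}\,\rd n.
$$
By Theorem \ref{thrm: main}, some coupling has $\rE N_t^\gamma<\infty$ if and only if $\rE[(N_t^*)^\gamma]<\infty$, which holds if and only if $\int_0^\infty K(n)n^{\gamma-2}\,\rd n<\infty$. The last integral is the norm of $u$ in the real interpolation space $(\mathcal L^1,\mathcal L^2)_{1-\gamma,1}$. This space is $\mathcal L^{r,1}$, by Theorem 5.3.1 in \cite{BL76}.
\end{proof}

\section{The Time of First Disagreement}\label{sec: time}

For the agreement time we can do without constant factors. Assume A2$'$ and define
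$$
\psi(\theta)=\int\left(g^\theta-1+\theta(1-g)\right)\rd L,\qquad\theta\ge1.
$$
The integrand is nonnegative and at most a constant, depending on $\theta$, times $u^2$. Thus $\psi$ is finite and convex, with $\psi(1)=0$ and $\psi'(1+)=D>0$. Let $\Phi:[0,\infty)\to[1,\infty)$ be its inverse.

\begin{thrm}\label{thrm: time}
Assume A2$\,'$. There is a random variable $T^*$ with
$$
\rE e^{-\lambda T^*}=\frac1{\Phi(\lambda)},\ \ \lambda\ge0,\qquad\mbox{and}\qquad\rE T^*=\frac1D,
$$
for which the following hold.\\
1. Every causal coupling satisfies $P(T>t)\le P(T^*>t)$ for all $t\ge0$.\\
2. There is a causal thinning in which $T$ has the law of $T^*$. It is finite if A2 holds.\\
3. There is a sequence of causal finite thinnings in which $T$ converges to $T^*$ in distribution and $\rE T$ converges to $1/D$.
\end{thrm}

When A2 fails, we do not claim that a finite thinning attains the optimum exactly. When A2 holds, $D=\eta+\int g\log g\,\rd L$. In that case, the coupling of \cite{Gra19} maximizes the agreement time among causal couplings if and only if $g\in\{0,1\}$ almost everywhere.

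\begin{proof}
Let $F_m=\{u>1/m\}$, where $m\ge2$ is large enough that $\eta_{F_m}>0$. Then $L(F_m)<\infty$. Write $T_m=T_{F_m}$ and $\Lambda^m=\Lambda^{F_m}$. Define $\psi_m$ and $\Phi_m$ like $\psi$ and $\Phi$, but integrating only over $F_m$.

We begin with the law of $T_m$. Let $\tilde\rE$ denote expectation when the jumps in $F_m$ have intensity $\rd t\,\tilde L(\rd x)$. Under this law, $Y=\log\Lambda^m$ is a real L\'evy process with a positive drift and no positive jumps, and $\tilde\rE e^{\theta Y_t}=e^{t\psi_m(1+\theta)}$ for $\theta\ge0$. Lemma \ref{lem: block}, a change of measure, and time reversal give
$$
P(T_m>t)=\tilde\rE\exp\Big\{\inf_{s\le t}Y_s-Y_t\Big\}=\tilde\rE\exp\Big\{-\sup_{s\le t}Y_s\Big\}.
$$
The supremum of such a process, up to an independent exponential time with rate $\lambda>0$, is exponentially distributed. Its rate is the value of $\theta$ at which the Laplace exponent equals $\lambda$ \citep[Chapter VII, Corollary 2]{Ber96}, which here is $\Phi_m(\lambda)-1$. Integrating the display against $\lambda e^{-\lambda t}\,\rd t$ yields $\rE e^{-\lambda T_m}=1/\Phi_m(\lambda)$. Since $\psi_m\uparrow\psi$, we have $\Phi_m\downarrow\Phi$, and $\Phi(0+)=1$. Hence $T_m$ converges in distribution to a random variable $T^*$ with the stated transform. Its mean is $\Phi'(0+)=1/D$.

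For the first part, take a causal coupling, and let $E_s\in\mathcal G_s$ be the event that $X=\tilde X$ on $[0,s]$. Let $\Pi_s$ and $\tilde\Pi_s$ be the restrictions of $\Pi$ and $\tilde\Pi$ to $(0,s]\times F_m$. For any measurable set $C$ of configurations,
$$
P(E_s,\ \Pi_s\in C)\le P(\tilde\Pi_s\in C)=\rE\left[\Lambda^m_s1_{[\Pi_s\in C]}\right].
$$
Thus $P(E_s\mid\Pi_s)\le\Lambda^m_s$. By causality, $P(E_s\mid\Pi_t)=P(E_s\mid\Pi_s)$ for $s\le t$. Since $\{T>t\}\subset E_s$, we get $P(T>t\mid\Pi_t)\le\Lambda^m_s$ almost surely, for $s=t$ and all rational $s\le t$. By right continuity and Lemma \ref{lem: block},
$$
P(T>t)\le\rE\Big[\inf_{s\le t}\Lambda^m_s\Big]=P(T_m>t).
$$
Letting $m\to\infty$ gives the first part at the continuity points of the law of $T^*$, and hence at all $t$.

For the second part, run Algorithm 1 on each $F_m$, always with the same $\Pi$ and the same $U_0$, and keep all jumps outside $F_m$. Denote the resulting state by $U^m$ and the set of kept points by $\tilde\Pi^m$. Put $W^m=-\log U^m$ and
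$$
Y^m_t=\eta_{F_m}t+\sum_{(s,x)\in\Pi,\ s\le t,\ x\in F_m,\ g(x)>0}\log g(x).
$$
The process $W^m$ grows at rate $\eta_{F_m}$, and at a jump $x\in F_m$ it moves from $w$ to $(w+\log g(x))\vee0$. Before the first jump with $g(x)=0$, it is therefore given by
$$
W^m_t=\left(-\log U_0+Y^m_t\right)\vee\sup_{0\le s\le t}\left(Y^m_t-Y^m_s\right).
$$
Afterwards, $W^m_t=\sup_{\tau\le s\le t}(Y^m_t-Y^m_s)$, where $\tau\le t$ is the time of the latest such jump, which does not depend on $m$. Consequently,
$$
\sup_{s\le t}|W^{m'}_s-W^m_s|\le2\sup_{s\le t}|Y^{m'}_s-Y^m_s|.
$$
For $m'>m$, the L\'evy process $Y^{m'}-Y^m$ has mean $\int_{F_{m'}\setminus F_m}(u+\log g)\,\rd L$ and variance $\int_{F_{m'}\setminus F_m}(\log g)^2\,\rd L$ per unit of time. As $u\le1/2$ outside $F_m$, both are at most $2H(1/m)$ in absolute value. By Doob's inequality, there is a subsequence along which $U^m$ converges almost surely, uniformly on bounded intervals, to an adapted c\`adl\`ag process $U$. We work along this subsequence and define
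$$
\tilde\Pi=\{(t,x)\in\Pi:U_{t-}\le g(x)\}.
$$

For each fixed $t$, Lemma \ref{lem: block} implies that $U_{t-}\sim U(0,1)$. By the compensation formula, the expected number of points $(t,x)\in\Pi$ with $U_{t-}=g(x)$ is $\int_0^\infty\!\int P(U_{t-}=g(x))\,L(\rd x)\,\rd t=0$. Hence, almost surely, the decision made about each point of $\Pi$ in $\tilde\Pi^m$ agrees with that made in $\tilde\Pi$ for all large $m$. In particular, $\tilde\Pi^m$ eventually coincides with $\tilde\Pi$ on each set $(0,t]\times\{|x|>\epsilon\}$. Now $\tilde\Pi^m$ is a Poisson process with intensity $\rd t\,(1-u1_{F_m})\,\rd L$. Passing to the limit in Laplace functionals shows that $\tilde\Pi$ is a Poisson process with intensity $\rd t\,\tilde L(\rd x)$. It thus defines a causal thinning.

A point that is missing from $\tilde\Pi$ is missing from $\tilde\Pi^m$ for all large $m$. Therefore $T\ge\limsup_mT_m$, and $P(T\ge t)\ge\limsup_mP(T_m\ge t)\ge P(T^*>t)$ for every $t$. With the first part, this shows that $T$ has the law of $T^*$. Under A2, the thinning is finite by \eqref{eq: mean}.

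For the third part, use Algorithm 1 on $F_m$. Independently, apply the thinning of Theorem \ref{thrm: main} to the jumps outside $F_m$. The result is a causal finite thinning with $T=T_m\wedge T_m'$, where $T'_m$ is the time of the first deletion outside $F_m$. Taking $n=1$ in Theorem \ref{thrm: main} gives $P(T_m'\le t)\le12\sqrt{tH(1/m)}$, which tends to $0$. Thus $T$ converges to $T^*$ in distribution. The means converge by Fatou's lemma and the first part.
\end{proof}

\section{$p$-Tempered $\alpha$-Stable Processes}\label{sec: pts}

Fix $\alpha\in(0,2)$, $p>0$, and a finite nonzero Borel measure $\sigma$ on the unit sphere $\mathbb S^{d-1}$. Let $X$ be an $\alpha$-stable process, whose L\'evy measure is $r^{-1-\alpha}\,\rd r\,\sigma(\rd\xi)$ in polar coordinates $x=r\xi$. Let
$$
g(r\xi)=\int_{(0,\infty)}e^{-sr^p}Q_\xi(\rd s),
$$
where $\{Q_\xi\}$ is a measurable family of probability measures. Then $\tilde X$ is a $p$-tempered $\alpha$-stable process, see \cite{Gra16}. Write $\beta=\alpha/p$. The total mass of the Rosi\'nski measure of $\tilde X$ is
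$$
\|R\|=\int_{\mathbb S^{d-1}}\int_{(0,\infty)}s^\beta\,Q_\xi(\rd s)\,\sigma(\rd\xi).
$$
By Proposition 2 in \cite{Gra19}, A2 holds exactly when $\alpha<p$ and $\|R\|<\infty$, and then $\eta=\Gamma(1-\beta)\|R\|/\alpha$.

\begin{prop}\label{prop: pts}
Assume that $\|R\|<\infty$ and fix $t>0$.\\
1. If $\alpha<2p$, there is a causal finite thinning. If $\alpha\ge2p$, then $N_t=\infty$ almost surely in every coupling.\\
2. If $p\le\alpha<2p$ and $\gamma>0$, there is a coupling with $\rE N_t^\gamma<\infty$ if and only if $\gamma<2p/\alpha-1$.\\
3. If $\alpha<2p$, then
$$
\rE T^*\ge\frac{\alpha}{\Gamma(2-\alpha/p)\,\|R\|},
$$
with equality when every $Q_\xi$ is a point mass.
\end{prop}

\begin{proof}
Let $\beta<2$. The function $y\log y+1-y$ is convex. Jensen's inequality, the substitution $y=sr^p$, and integration by parts give
$$
D\le\frac{\|R\|}p\int_0^\infty\left(1-e^{-y}-ye^{-y}\right)y^{-1-\beta}\,\rd y=\frac{\Gamma(2-\beta)}\alpha\|R\|,
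$$
with equality for point masses. Since $H\le2D$, Assumption A2$'$ holds. Theorems \ref{thrm: main} and \ref{thrm: time} now give the first claim of the first part, and the third part.

Next, let $\beta\ge1$. By concavity, $u(r\xi)\ge r^pu(\xi)$ for $r\le1$, and $u(\xi)>0$ for every $\xi\in\mathbb S^{d-1}$. Choose $c>0$ with $\sigma(u>c)>0$. Then
$$
L(u>\delta)\ge\sigma(u>c)\int_{(\delta/c)^{1/p}}^1r^{-1-\alpha}\,\rd r\ge c'\delta^{-\beta}
$$
for some $c'>0$ and all small $\delta$. In the other direction, $u(r\xi)\le r^p\int s\,Q_\xi(\rd s)$, so Jensen's inequality gives
$$
L(u>\delta)\le\frac1{\alpha\delta^\beta}\int_{\mathbb S^{d-1}}\left(\int s\,Q_\xi(\rd s)\right)^\beta\sigma(\rd\xi)\le\frac{\|R\|}{\alpha\delta^\beta}.
$$
If $\beta\ge2$, then $H=\int_0^12\delta\,L(u>\delta)\,\rd\delta=\infty$, which completes the first part. If $1\le\beta<2$ and $\gamma\le1$, then \eqref{eq: Lorentz} holds exactly when $\beta(1+\gamma)<2$. It fails for $\gamma=1$, so all higher moments are infinite as well. The second part follows from Corollary \ref{cor: moments}.
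\end{proof}

\begin{remark}
For $p=1$, the condition $\alpha<2p$ always holds. Thus every classical tempered stable process, including those with infinite variation, is a stable process with a suitable shift and with finitely many jumps deleted in each bounded interval. For $\alpha\ge1$, the number of deleted jumps can have every moment of order less than $2/\alpha-1$, and no coupling gives it a finite moment of that order.
\end{remark}

\begin{remark}
Theorem \ref{thrm: time} also gives an improvement where the independent decomposition applies. If $\alpha<p$ and $\|R\|<\infty$, then $D\le(1-\alpha/p)\eta$. The mean agreement time can therefore be multiplied by at least $p/(p-\alpha)$, using a causal finite thinning. In the main simulation example of \cite{Gra19}, where $\alpha=.75$, $p=1$, and $\eta=1$, it increases from $1$ to at least $4$.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Ball(2005)]{Ball05} K. Ball (2005). Poisson thinning by monotone factors. \emph{Electronic Communications in Probability}, 10:60--69.

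\bibitem[Bergh and L\"ofstr\"om(1976)]{BL76} J. Bergh and J. L\"ofstr\"om (1976). \emph{Interpolation Spaces: An Introduction}. Springer, Berlin.

\bibitem[Bertoin(1992)]{Ber92} J. Bertoin (1992). An extension of Pitman's theorem for spectrally positive L\'evy processes. \emph{Annals of Probability}, 20(3):1464--1483.

\bibitem[Bertoin(1996)]{Ber96} J. Bertoin (1996). \emph{L\'evy Processes}. Cambridge University Press, Cambridge.

\bibitem[Burke(1956)]{Bur56} P.J. Burke (1956). The output of a queuing system. \emph{Operations Research}, 4(6):699--704.

\bibitem[Creutz(1983)]{Cre83} M. Creutz (1983). Microcanonical Monte Carlo simulation. \emph{Physical Review Letters}, 50:1411--1414.

\bibitem[Ernst et al.(2019)]{EKRR19} P.A. Ernst, W.S. Kendall, G.O. Roberts, and J.S. Rosenthal (2019). MEXIT: Maximal un-coupling times for stochastic processes. \emph{Stochastic Processes and their Applications}, 129(2):355--380.

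\bibitem[Grabchak(2016)]{Gra16} M. Grabchak (2016). \emph{Tempered Stable Distributions: Stochastic Models for Multiscale Processes}. Springer, Cham.

\bibitem[Grabchak(2019)]{Gra19} M. Grabchak (2019). Rejection sampling for tempered L\'evy processes. \emph{Statistics and Computing}, 29(3):549--558. arXiv:1806.00671.

\bibitem[Grabchak(2026)]{Gra26} M. Grabchak (2026). Exact simulation from tempered stable distributions with infinite variation ($\alpha\ge1$). arXiv:2604.17732.

\bibitem[Holroyd et al.(2011)]{HLS11} A.E. Holroyd, R. Lyons, and T. Soo (2011). Poisson splitting by factors. \emph{Annals of Probability}, 39(5):1938--1982.

\bibitem[Hummel and Jaffe(2023)]{HJ23} S. Hummel and A.Q. Jaffe (2023). Constructing maximal germ couplings of Brownian motions with drift. arXiv:2309.16922.

\bibitem[Kang and Lim(2025)]{KL25} W.Y. Kang and T.S. Lim (2025). On optimal Markovian couplings of L\'evy processes. arXiv:2509.23086.

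\bibitem[Lim and Ooi(2026)]{LO26} T.S. Lim and R.S. Ooi (2026). Optimal couplings of L\'evy processes in the class of immersion couplings. arXiv:2606.24290.

\bibitem[Neal(2020)]{Neal20} R.M. Neal (2020). Non-reversibly updating a uniform $[0,1]$ value for Metropolis accept/reject decisions. arXiv:2001.11950.

\bibitem[Rosi\'nski(2007)]{Ros07} J. Rosi\'nski (2007). Tempering stable processes. \emph{Stochastic Processes and their Applications}, 117(6):677--707.

\bibitem[Ryznar(2002)]{Ryz02} M. Ryznar (2002). Estimates of Green function for relativistic $\alpha$-stable process. \emph{Potential Analysis}, 17:1--23.

\bibitem[Sato(1999)]{Sato99} K. Sato (1999). \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, Cambridge.

\bibitem[V\"ollering(2016)]{Vol16} F. V\"ollering (2016). On maximal agreement couplings. arXiv:1608.01511.

\end{thebibliography}

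\end{document}
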